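# SignMuon's Signing Loss: Exact Worst-Case Alignment under Spectral Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

SignMuon applies $K$ cubic Newton–Schulz iterations to a momentum matrix and transmits the signs of the result. Its convergence bounds assume that these signs remain aligned with the momentum or the gradient. We determine how much alignment can be guaranteed independently of dimension. Under exact spectral scaling, we characterize all limiting joint distributions of the normalized, symmetrized entries of the solver's input and output: the only constraint is Kantorovich's bound on their correlation. The infimum of the cosine between a matrix and its signed direction is therefore $-(3^K-2^K)/(3^K+2^K)$. We also find the exact worst case for every limiting histogram of input entries. For $K\ge5$, every histogram is compatible with ascent. Under Frobenius scaling, the infimum is negative for all $K\ge1$ and equals $-1+(4+o(1))(2/3)^K$. With either scaling and exact gradients, SignMuon diverges from an open set of initial points on some quadratic of condition number $1+O((2/3)^{K/2})$, for every momentum, worker count, and nonsummable step schedule.

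## 1 Introduction

A one-bit optimizer is useful only if the transmitted signs point in a useful direction. SignMuon (Mishra et al., 2026) approximates the polar factor of each worker's momentum, signs its entries, and takes a majority vote. Its analysis separates the error of the polar solver from the loss caused by signing. The solver error decays like $(2/3)^K$ in the depth $K$. The signing loss is left to an alignment assumption.

That assumption can fail. Smirnova and Kravatskiy (2026) give a $4\times4$ gradient whose signed exact polar factor produces ascent. Their theorem leaves open how severe the failure can be, how it depends on depth, and whether well-spread gradient entries prevent it.

We answer these questions through one structural result. The solver rescales singular values by factors whose ratio is at most $(3/2)^K$. Kantorovich's inequality then limits the angle between its input and output to

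$$\theta_K=\arcsin\frac{3^K-2^K}{3^K+2^K}.$$

This bound ignores the fact that the two matrices share singular vectors. We show that, under exact spectral scaling and in unrestricted dimension, sharing singular vectors imposes no further constraint on the symmetrized distribution of their entries.

Worst-case questions about signing thus become questions about two scalar random variables. In the limit, the solver can reverse any portion of the input histogram that carries at most a fraction $\sin^2\theta_K$ of the squared norm. This fraction is 4% at $K=1$ and 93% at $K=10$. A Gaussian input histogram guarantees descent exactly when $K\le2$, and no input histogram guarantees it when $K\ge5$.

The matrices in this characterization are very large. A separate construction gives the first-order worst case under Frobenius scaling and works at the size of a network layer. It yields a positive $993\times993$ matrix for which ten iterations reverse almost 97% of the signs. Both constructions lead to divergence on well-conditioned quadratics.

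Section 3 fixes notation, Section 4 states the results, and Section 5 evaluates them. The appendices contain the proofs.

## 2 Related work

**Signs after orthogonalization.** SignMuon combines Muon (Jordan, 2024) with the sign updates of Bernstein et al. (2018), whose notion of gradient density we use. OLion (Wang et al., 2026) has the same local direction. Its analysis assumes a diagonal-isotropy condition that relates the signs to the singular vectors. The closest negative result is that of Smirnova and Kravatskiy (2026), who prove ascent on a linear objective for every step size and momentum. We determine the size of the failure at finite depth, and we extend their constant-direction argument to strongly convex objectives. Karimireddy et al. (2019) and Parshakova et al. (2026) give counterexamples for signSGD and Muon separately.

**Inexact polar solvers.** Qian and Richtárik (2026) and Li and Tan (2026) analyze unsigned Muon with an inexact solver, the latter through bounds on its singular-value gain. The angle bound for a positive operator is classical (Kantorovich, 1948; Gustafson, 1968). So is the threshold at which two such angles sum to a right angle (Strang, 1962). These give the easy halves of Theorems 1, 2, and 5. Our contribution there is to show that Newton–Schulz attains them. Inequality (4) comes from the solver analysis of Mishra et al. (2026).

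**Constructions.** Sums of pairwise independent signs need not be nearly Gaussian (Janson, 1988), and symmetrization is a standard way to construct such signs (Benjamini et al., 2012). For random inner-product kernels, an entrywise function splits into a linear part and a spectrally different remainder (Cheng and Singer, 2013). Lemma 8 produces a separation of this kind for an arbitrary entry distribution. The polar factors of our projective-plane examples are two-valued orthogonal matrices of the type studied by Banica et al. (2012).

## 3 SignMuon and its entry law

### 3.1 Solver, signs, and vote

Let $X\in\mathbb R^{m\times n}$ be nonzero and put $d=mn$. Angles refer to the inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_1$ is the entrywise norm. Define

$$p_0(\sigma)=\sigma,\qquad p_{k+1}=\tfrac12p_k(3-p_k^2),\qquad \Gamma=(3/2)^K.$$

The solver output $U_K(X)$ has the singular vectors of $X$ and singular values $p_K(\sigma_i/\alpha)$. *Spectral scaling* means $\alpha=\|X\|_{\rm op}$, and *Frobenius scaling* means $\alpha=\|X\|_{\rm F}$. We use exact norms and exact arithmetic, with no scaling floor. We also set $U_\infty(X)=\operatorname{polar}(X)$ and $\theta_\infty=\pi/2$.

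With $M$ workers, stochastic gradients $G_t^{(p)}$, zero initial momentum, and $\beta\in[0,1)$, SignMuon without weight decay is

$$
\begin{aligned}
M_{t+1}^{(p)}&=\beta M_t^{(p)}+(1-\beta)G_t^{(p)},\\
W_{t+1}&=W_t-\eta_t\operatorname{sign}\Big(\sum_{p}\operatorname{sign}U_K(M_{t+1}^{(p)})\Big),
\end{aligned}\tag{1}
$$

where $\operatorname{sign}(0)=+1$.

### 3.2 Alignment and histograms

Define the *alignment* and the *density* of $X$ by

$$\mathcal A_K(X)=\frac{\langle X,\operatorname{sign}U_K(X)\rangle}{\sqrt d\,\|X\|_{\rm F}},\qquad \gamma(X)=\frac{\|X\|_1}{\sqrt d\,\|X\|_{\rm F}}.$$

Both are cosines. If $X$ is the gradient, then $\mathcal A_K(X)<0$ means that the signed step ascends.

For one worker with momentum $X$, the momentum theorem of Mishra et al. (2026) assumes, in expectation, that

$$\langle X,\operatorname{sign}U_K(X)\rangle/\sqrt d\ \ge\ \kappa\|X\|_*-\varepsilon_t,\qquad \kappa>0.\tag{2}$$

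A bound $\mathcal A_K(X)\ge c>0$ gives (2) with $\kappa=c/\sqrt{\min(m,n)}$ and $\varepsilon_t=0$. Negative alignment forces a residual proportional to $\|X\|_{\rm F}$.

Choose an entry $(i,j)$ uniformly, and let $\epsilon$ be an independent uniform sign. The *entry law* of $X$ is the distribution of

$$(x,u)=\epsilon\sqrt d\left(\frac{X_{ij}}{\|X\|_{\rm F}},\ \frac{U_K(X)_{ij}}{\|U_K(X)\|_{\rm F}}\right).$$

Its marginals are the *input histogram* and the *output histogram*. A law is *symmetric* if negating the whole vector preserves it. Laws converge in the quadratic Wasserstein distance $W_2$, that is, weakly and with their second moments.

## 4 Limits of SignMuon alignment

### 4.1 The joint law of input and output entries

> **Theorem 1 (All entry laws).** Use spectral scaling and let $1\le K\le\infty$. A law of $(x,u)$ is a limit of entry laws of matrices, of unrestricted sizes, if and only if it is symmetric and
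> $$\mathbb Ex^2=\mathbb Eu^2=1,\qquad \mathbb E[xu]\ge\cos\theta_K.$$

The proof in Appendix A writes $x$ and $u$ in a suitable orthonormal basis $a,b$ of their span. It places the $a$-part of a matrix on the largest singular values and the $b$-part on very small ones, so that the solver amplifies only the second part.

The difficulty is that $b$ may be a function of $a$, so it cannot be supplied as independent noise. We multiply both variables by a common random sign, chosen so that the $a$-part has low rank while the rows of the $b$-part are orthogonal.

### 4.2 Exact signing loss

Let $\mu$ be a symmetric law on $\mathbb R$ with second moment one. Define $a_K^{\rm in}(\mu)$ as the infimum of $\liminf_j\mathcal A_K(X_j)$ over sequences whose input histograms converge to $\mu$. Define $a_K^{\rm out}(\mu)$ in the same way from output histograms.

> **Theorem 2 (Worst-case alignment).** Use spectral scaling and let $1\le K\le\infty$.
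>
> (i) Over all matrix sizes, $\inf_X\mathcal A_K(X)=-\sin\theta_K$.
>
> (ii) If $u\sim\mu$ has no atom at zero, then
> $$a_K^{\rm out}(\mu)=\cos\big(\arccos\mathbb E|u|+\theta_K\big).$$
>
> (iii) If $x\sim\mu$, then
> $$a_K^{\rm in}(\mu)=\mathbb E|x|-2\sup_\phi\mathbb E\big[|x|\,\phi(|x|)\big],$$
> where $\phi$ ranges over measurable $[0,1]$-valued functions with $\mathbb E[x^2\phi(|x|)]\le\sin^2\theta_K$.
>
> Under Frobenius scaling, all three expressions remain lower bounds.

Part (ii) says that the angle introduced by the solver and the angle introduced by signing add in the worst case. In part (iii), $\phi$ is the proportion of entries of each magnitude whose signs are reversed.

> **Corollary 3 (When density suffices).**
>
> (i) For $1\le K\le4$ and either scaling,
> $$\mathcal A_K(X)\ge\cos\big(\arccos\gamma(X)+2\theta_K\big).$$
> Thus $\gamma(X)>\sin2\theta_K$ guarantees positive alignment. Under spectral scaling, no smaller density threshold does.
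>
> (ii) For $K\ge5$ and spectral scaling, $a_K^{\rm in}(\mu)<0$ for every $\mu$.

For one worker and $K\le4$, momentum densities bounded away from the threshold on its upper side therefore imply (2). For $K\ge5$ and spectral scaling, even nearly equal entry magnitudes do not.

### 4.3 Frobenius scaling

Frobenius scaling allows only boundedly many normalized singular values above any fixed level. The construction for Theorem 1 does not apply, and the constant changes.

> **Theorem 4 (Frobenius scaling).** Under Frobenius scaling, $\inf_X\mathcal A_K(X)<0$ for every $K\ge1$. As $K\to\infty$,
> $$\inf_X\mathcal A_K(X)=-1+(4+o(1))(2/3)^K.$$
> Square matrices of order $O((9/4)^K)$ attain this expansion.

The corresponding coefficient in Theorem 2(i) is $2$. With either scaling, the worst signed direction approaches complete reversal at the rate $(2/3)^K$ that governs the solver-error bound. Appendix B proves Theorem 2, Corollary 3, and Theorem 4.

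### 4.4 Divergence on strongly convex quadratics

Let $f(W)=\frac12\langle W,HW\rangle$, where $H$ is a positive definite operator on $\mathbb R^{m\times n}$. For finite $K\ge1$, put

$$\chi_K=\left(\frac{\sqrt\Gamma+1}{\sqrt\Gamma-1}\right)^2=1+(4+o(1))(2/3)^{K/2}.$$

> **Theorem 5 (Escape along a direction).** Let $1\le K<\infty$.
>
> (i) Use spectral scaling and let $\chi>\chi_K$. There are a quadratic $f$ of condition number at most $\chi$, a sign matrix $S$, and $\delta>0$ with the following property. Take any $M$, $\beta$, positive steps $\eta_t$, and $\tau_0>0$, and set $\tau_t=\tau_0+\sum_{s<t}\eta_s$. Suppose that
> $$\|W_0+\tau_0S\|_{\rm F}\le\delta\tau_0,\qquad \|G_t^{(p)}-\nabla f(W_t)\|_{\rm F}\le\delta\tau_t\quad\text{for all }p,t.$$
> Then every worker sends $S$ at every step of (1), and $f(W_t)$ strictly increases. It tends to infinity if $\sum_t\eta_t=\infty$.
>
> (ii) Under Frobenius scaling, such a quadratic exists for every $K$. Its condition number can be taken to be $1+(4\sqrt2+o(1))(2/3)^{K/2}$.
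>
> (iii) Use either scaling. If the condition number is below $\chi_K$ and the steps and gradient errors are bounded, then no run has both $\|W_t\|_{\rm F}\to\infty$ and a convergent direction $W_t/\|W_t\|_{\rm F}$.

Exact gradients satisfy the noise condition in (i), and so does any bounded noise once $\tau_0$ is large. Under spectral scaling, parts (i) and (iii) identify $\chi_K$ as the threshold for escape along a direction. We do not prove convergence below this threshold. Appendix C gives the proof.

## 5 Numerical values and an explicit example

**Dependence on depth.** Table 1 evaluates Theorem 2. For a histogram supported on $\pm1$, part (iii) gives $\cos2\theta_K$. For a Gaussian input, it is optimal to reverse the entries with $|x|\le t$, where $\mathbb E[x^2;|x|\le t]=\sin^2\theta_K$. The resulting alignment is $\sqrt{2/\pi}\,(2e^{-t^2/2}-1)$.

*Table 1: Worst-case alignment and escape threshold under spectral scaling.*

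| $K$ | Any input | Gaussian input | $\pm1$ input | Gaussian output | $\chi_K$ |
|---|---|---|---|---|---|
| 1 | −0.20 | 0.58 | 0.92 | 0.66 | 98.0 |
| 2 | −0.38 | 0.28 | 0.70 | 0.50 | 25 |
| 3 | −0.54 | −0.006 | 0.41 | 0.34 | 11.5 |
| 4 | −0.67 | −0.24 | 0.10 | 0.19 | 6.76 |
| 5 | −0.77 | −0.42 | −0.18 | 0.05 | 4.58 |
| 6 | −0.84 | −0.55 | −0.41 | −0.07 | 3.39 |
| 10 | −0.97 | −0.75 | −0.87 | −0.38 | 1.70 |

The Gaussian input column changes sign at $\sin^2\theta\approx0.291$, just below $\sin^2\theta_3=(19/35)^2\approx0.295$. The Gaussian output column changes sign at $\sin\theta=\sqrt{2/\pi}$.

**A layer-sized example.** The main experiments of Mishra et al. (2026) use $K=10$ with Frobenius scaling. Let $N$ be the $993\times993$ incidence matrix of the projective plane over $\mathbb F_{31}$, and let $J$ be the all-ones matrix. Each row of $X=N+J$ has 32 twos and 961 ones.

For every $K\ge9$ and either scaling, Lemma 9 shows that the solver makes all the ones negative. Hence

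$$\mathcal A_K(X)=-\frac{897}{33\sqrt{993}}<-0.86.$$

Appendix C turns this matrix into a divergent quadratic of condition number below $3.05$. The reversed entries carry $961/1089$ of the squared norm, which exceeds $\sin^2\theta_8$. The example therefore works at the first depth that the general bound permits.

## 6 Conclusion

Under spectral scaling and in unrestricted dimension, one correlation bound describes all limiting entry laws of the cubic solver. This determines the worst-case alignment at every depth. From five iterations on, a dimension-free descent guarantee needs information beyond the histogram of the momentum entries.

These are worst-case statements, and they do not predict the alignment seen in training. The exact Frobenius constant at each fixed depth remains open, as does convergence below $\chi_K$.

**Reproducibility statement.** The numbers in Section 5 are evaluations of the stated formulas. We ran no training experiments.

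**AI use statement.** An AI system produced this manuscript. The proofs have not been machine-checked.

## References

- T. Banica, I. Nechita, and K. Życzkowski. Almost Hadamard matrices: general theory and examples. arXiv:1202.2025, 2012.
- I. Benjamini, O. Gurel-Gurevich, and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. arXiv:1802.04434, 2018.
- X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices: Theory and Applications*, 2(4), 2013.
- K. Gustafson. The angle of an operator and positive operator products. *Bulletin of the AMS*, 74, 1968.
- S. Janson. Some pairwise independent sequences for which the central limit theorem fails. *Stochastics*, 23, 1988.
- K. Jordan. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
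- L. V. Kantorovich. Functional analysis and applied mathematics. *Uspekhi Matematicheskikh Nauk*, 3(6), 1948.
- S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- P. Li and V. Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. arXiv:2610.34158, 2026.
- N. Mishra, J. Jiang, K. Trivedi, H. Cai, A. Dutta, and P. Kumar. SignMuon: Communication-efficient distributed Muon optimization for LLM pretraining. arXiv:2605.16311, 2026.
- T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- X. Qian and P. Richtárik. Convergence analysis of Muon-type methods with inexact LMO in the degenerate case. arXiv:2606.21581, 2026.
- M. Smirnova and A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674, 2026.
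- W. G. Strang. Eigenvalues of Jordan products. *American Mathematical Monthly*, 69, 1962.
- Z. Wang, Y. Shen, and H. Zhang. OLion: Approaching the Hadamard ideal by intersecting spectral and $\ell_\infty$ implicit biases. arXiv:2602.01105, 2026.

## A Entry laws of the cubic solver

### A.1 Gain and angle bounds

For finite $K\ge1$, the gain of the solver is

$$h(\sigma)=\frac{p_K(\sigma)}{\sigma}=\prod_{k<K}\frac{3-p_k(\sigma)^2}{2}.\tag{3}$$

Each $p_k$ is an increasing homeomorphism of $[0,1]$. Thus $h$ is continuous and strictly decreases from $h(0)=\Gamma$ to $h(1)=1$.

For $\sigma>0$, put $z_k=p_k^{-2}-1$ and $e=1-p_k^2$. Then $z_{k+1}=z_k\,e(3+e)/(2+e)^2\le\frac49z_k$. Iterating and multiplying by $\sigma^2$ gives

$$h(\sigma)^{-2}\le\sigma^2+\Gamma^{-2}.\tag{4}$$

Now let $T$ be self-adjoint with spectrum in $[1,\chi]$. The inequality $\langle(T-I)v,(\chi I-T)v\rangle\ge0$ gives

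$$(1+\chi)\langle v,Tv\rangle\ge\|Tv\|^2+\chi\|v\|^2\ge2\sqrt\chi\,\|v\|\|Tv\|.$$

This is Kantorovich's bound,

$$\angle(v,Tv)\le\arcsin\frac{\chi-1}{\chi+1}.\tag{5}$$

> **Lemma 6 (Reversed entries).** Use either scaling and let $1\le K\le\infty$. Put $U=U_K(X)$ and $F=\{(i,j):X_{ij}\operatorname{sign}U_{ij}<0\}$. Then
> $$\angle(X,U)\le\theta_K,\qquad \|X\mathbf 1_F\|_{\rm F}^2\le\sin^2\theta_K\,\|X\|_{\rm F}^2.$$

*Proof.* For finite $K$, apply (5) to the vector of singular values, with $\chi=\Gamma$. For $K=\infty$, use $\langle X,U\rangle=\|X\|_*>0$. Since $X_{ij}U_{ij}\le0$ on $F$,

$$\cos\theta_K\,\|X\|_{\rm F}\|U\|_{\rm F}\le\langle X,U\rangle\le\|X\mathbf 1_{F^c}\|_{\rm F}\|U\|_{\rm F}.$$

Squaring gives the second claim. ∎

### A.2 Separating two variables in the spectrum

Throughout this subsection, $a$ and $b$ are orthonormal in $L^2$ and their joint law is symmetric. We enlarge the probability space when needed.

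> **Lemma 7 (Signs that span one variable and avoid the other).** For every $\delta>0$, there are an integer $\ell$, random signs $y_1,\dots,y_\ell$, and variables $a',b'$ within $\delta$ of $a,b$ in $L^2$ such that
> $$\mathbb E[y_iy_j]=\mathbf 1_{i=j},\qquad a'=\ell^{-1/2}\sum_iy_i,\qquad \mathbb E[b'^2]=1,\qquad \mathbb E[b'y_i]=0.$$

*Proof.* For $t\in[1/2,2]$, clip $t\sqrt\ell\,a$ to $[-\ell,\ell]$. Round the result randomly, without bias, to an adjacent point of $\{-\ell,-\ell+2,\dots,\ell\}$, and call it $Z_t$.

As $\ell\to\infty$, we have $Z_t/\sqrt\ell\to ta$ in $L^2$, uniformly in $t$. For fixed $\ell$, the function $t\mapsto\mathbb EZ_t^2$ is continuous. The intermediate value theorem therefore gives, for large $\ell$, values $t_\ell\to1$ such that $Z=Z_{t_\ell}$ satisfies $\mathbb EZ^2=\ell$ exactly.

Conditionally on $(a,b,Z)$, draw $y$ uniformly among the sign vectors with sum $Z$. By exchangeability,

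$$\ell=\mathbb EZ^2=\ell+\ell(\ell-1)\,\mathbb E[y_1y_2],$$

so distinct signs are orthogonal. Put $a'=Z/\sqrt\ell$, and let $b'$ be the normalization of $b-\mathbb E[a'b]\,a'$. Then $(a',b')\to(a,b)$ in $L^2$. Finally, $\mathbb E[y_i\mid a,b,Z]=Z/\ell$ gives $\mathbb E[b'y_i]=0$. ∎

> **Lemma 8 (Spectral separation).** For every $\delta\in(0,1)$, there are an integer $m$, an orthogonal projection $P$ on $\mathbb R^m$ of rank $1\le k\le\delta m$, and a random vector $z$ with $\mathbb E[zz^\top]=I$ with the following property. For an independent uniform index $r$ and uniform sign $\epsilon$, the law of
> $$(a_\delta,b_\delta)=\epsilon\left(\sqrt{\tfrac mk}\,(Pz)_r,\ \sqrt{\tfrac m{m-k}}\,\big((I-P)z\big)_r\right)$$
> is within $\delta$ of the law of $(a,b)$ in $W_2$.

*Proof.* Apply Lemma 7 with accuracy $\delta/4$. Take $L$ independent copies $(a^{(s)},b^{(s)},y^{(s)})$ of $(a',b',y)$.

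An index $r$ consists of a distinguished copy $s\in[L]$ and a choice $i_t\in[\ell]$ for every $t\ne s$. There are $m=L\ell^{L-1}$ indices. Define random vectors $A,B\in\mathbb R^m$ by

$$A_r=a^{(s)}\prod_{t\ne s}y^{(t)}_{i_t},\qquad B_r=b^{(s)}\prod_{t\ne s}y^{(t)}_{i_t}.$$

The common factor is a sign. Hence $\epsilon(A_r,B_r)$ has the law of $\epsilon(a',b')$ for every $r$.

We next compute second moments, which factor over the copies. Since $b'$ is orthogonal to $a'$ and to every $y_i$,

$$\mathbb E[BB^\top]=I,\qquad \mathbb E[AB^\top]=0.\tag{6}$$

Let $G=\mathbb E[AA^\top]$. If $r$ and $r'$ have the same distinguished copy, then $G_{rr'}=\mathbf 1_{r=r'}$. Suppose instead that their distinguished copies are $s\ne s'$. Because $\mathbb E[a'y_i]=\ell^{-1/2}$, the entry $G_{rr'}$ equals $1/\ell$ when the choices agree outside $\{s,s'\}$, and it is zero otherwise. For each $r$ and $s'$, exactly $\ell$ indices $r'$ agree in this way. Therefore

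$$\operatorname{tr}G=m,\qquad \operatorname{tr}G^2=m\Big(1+\frac{L-1}{\ell}\Big).$$

Every $A_r$ lies in the span of the $\ell^L$ products $\prod_{t=1}^Ly^{(t)}_{i_t}$. Thus

$$k:=\operatorname{rank}G\le\ell^L=m\ell/L.$$

Hölder's inequality gives $\operatorname{tr}G^{1/2}\ge(\operatorname{tr}G)^{3/2}(\operatorname{tr}G^2)^{-1/2}$, so

$$\frac{\operatorname{tr}G^{1/2}}{\sqrt{mk}}\ge\sqrt{\frac{L}{L+\ell-1}}.\tag{7}$$

Let $P$ project onto the range of $G$, and let $G^{-1/2}$ denote the pseudoinverse of $G^{1/2}$. Set

$$z=G^{-1/2}A+(I-P)B.$$

By (6), $\mathbb E[zz^\top]=P+(I-P)=I$. Expanding the squares gives

$$\frac1m\mathbb E\Big\|\sqrt{\tfrac mk}\,Pz-A\Big\|^2=2-\frac{2\operatorname{tr}G^{1/2}}{\sqrt{mk}},$$

$$\frac1m\mathbb E\Big\|\sqrt{\tfrac m{m-k}}\,(I-P)z-B\Big\|^2=2-2\sqrt{1-k/m}.$$

Keep $\ell$ fixed and let $L\to\infty$. Then $k/m\to0$, and by (7) both errors tend to zero. A sufficiently large $L$ proves the lemma. ∎

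### A.3 Proof of Theorem 1

Necessity follows from Lemma 6, because symmetry and second moments pass to $W_2$ limits.

For sufficiency, write $u=x\cos\varphi+w\sin\varphi$, where $w$ is a unit variable orthogonal to $x$ and $0\le\varphi\le\theta_K$. If $\varphi=0$, let $w$ be an independent uniform sign. The set of limit laws is closed, so by varying $\varphi$ we may assume that $0<\varphi<\theta_K$.

For finite $K$, choose $\psi\in(0,\pi/2)$ with

$$\arctan(\Gamma\tan\psi)-\psi=\varphi.\tag{8}$$

This is possible because the left side is $0$ at $\psi=0$ and is $\theta_K$ at $\tan\psi=\Gamma^{-1/2}$. For $K=\infty$, take $\psi=\pi/2-\varphi$. In either case, the span of $x$ and $u$ has an orthonormal basis $a,b$ with

$$x=a\cos\psi+b\sin\psi,\qquad u=a\cos(\psi+\varphi)+b\sin(\psi+\varphi).$$

Apply Lemma 8 and set

$$D=\cos\psi\,\sqrt{\tfrac mk}\,P+\sin\psi\,\sqrt{\tfrac m{m-k}}\,(I-P).$$

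The ratio of its second eigenvalue to its first is $\sigma_\delta=\tan\psi\sqrt{k/(m-k)}$. This tends to zero with $\delta$, so assume that $\sigma_\delta<1$.

Let $X_n\in\mathbb R^{m\times n}$ have independent columns distributed as $Dz$. Almost surely, the empirical law of the columns converges in $W_2$, and $X_nX_n^\top/n\to D^2$. Fix such an outcome.

For finite $K$, the matrix $U_K(X_n)$ is a positive multiple of $C_nX_n$, where

$$C_n=h\left(\frac{(X_nX_n^\top)^{1/2}}{\|X_n\|_{\rm op}}\right)\longrightarrow P+h(\sigma_\delta)(I-P).$$

The variables $a_\delta,b_\delta$ are orthonormal. The entry laws of $X_n$ therefore converge to the law of

$$\left(a_\delta\cos\psi+b_\delta\sin\psi,\ \frac{a_\delta\cos\psi+h(\sigma_\delta)\,b_\delta\sin\psi}{\sqrt{\cos^2\psi+h(\sigma_\delta)^2\sin^2\psi}}\right).$$

As $\delta\to0$, we have $h(\sigma_\delta)\to\Gamma$. By (8), this law tends to that of $(x,u)$.

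For $K=\infty$, take $C_n=(X_nX_n^\top/n)^{-1/2}\to D^{-1}$. The second coordinate of the limit law is then

$$\epsilon z_r=\sqrt{k/m}\,a_\delta+\sqrt{1-k/m}\,b_\delta.$$

As $\delta\to0$, the joint law tends to that of $(x,b)=(x,u)$. ∎

## B Worst-case alignment

### B.1 Proof of Theorem 2

Suppose that the entry laws of $X_j$ converge to a law with $\Pr(u=0)=0$. The function $x\operatorname{sign}u$ is continuous almost everywhere under that law and is uniformly integrable along the sequence. Entries with zero output contribute a vanishing amount. Hence

$$\mathcal A_K(X_j)\to\mathbb E[x\operatorname{sign}u].\tag{9}$$

*Parts (i) and (ii).* Put $U=U_K(X)$. Lemma 6 and the triangle inequality for angles give

$$\angle(X,\operatorname{sign}U)\le\theta_K+\arccos\gamma(U)<\theta_K+\pi/2.$$

This proves both lower bounds.

For attainment, let $u\sim\mu$ and $\gamma=\mathbb E|u|$. Write $\operatorname{sign}u=\gamma u+\sqrt{1-\gamma^2}\,w$, where $w$ is a unit variable orthogonal to $u$. If $\gamma=1$, take $w$ to be an independent uniform sign. Set $x=u\cos\theta_K-w\sin\theta_K$. Theorem 1 applies to $(x,u)$, and

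$$\mathbb E[x\operatorname{sign}u]=\gamma\cos\theta_K-\sqrt{1-\gamma^2}\sin\theta_K.$$

Together with (9), this proves (ii). Choosing laws with $\gamma\to0$ proves (i).

*Part (iii).* With the reversed set $F$ of Lemma 6, the alignment of a matrix equals $\mathbb E|x|-2\mathbb E[|x|\mathbf 1_F]$, and $\mathbb E[x^2\mathbf 1_F]\le\sin^2\theta_K$. Given input histograms converging to $\mu$, pass to a subsequence that attains the lower limit and along which $(x,\mathbf 1_F)$ converges in law. These expectations converge by uniform integrability. Taking $\phi(|x|)=\Pr(F\mid|x|)$ in the limit proves the lower bound.

Conversely, fix an admissible $\phi$ and $\eta\in(0,1)$. Draw an event $F\subseteq\{x\ne0\}$ with conditional probability $(1-\eta)\phi(|x|)$. Let $v=-\delta x$ on $F$, and let $v=x$ on the rest of $\{x\ne0\}$. On $\{x=0\}$, let $v=\pm\delta$ with equal probabilities.

As $\delta\to0$, the correlation of $x$ and $v$ tends to

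$$\sqrt{1-\mathbb E[x^2\mathbf 1_F]}>\cos\theta_K.$$

For small $\delta$, Theorem 1 and (9) thus apply with $u=v/\|v\|_{L^2}$. The limiting alignment is $\mathbb E|x|-2(1-\eta)\mathbb E[|x|\phi(|x|)]$. Let $\eta\to0$.

All the lower bounds used only Lemma 6, so they hold under either scaling. ∎

### B.2 Proof of Corollary 3

We have $\sin\theta_4=65/97<1/\sqrt2<211/275=\sin\theta_5$. Thus $2\theta_K<\pi/2$ for $K\le4$, and $2\theta_K>\pi/2$ for $K\ge5$.

For (i), let $X'$ be $X$ with its entries on $F$ negated. Lemma 6 gives $\cos\angle(X,X')\ge1-2\sin^2\theta_K$, so $\angle(X,X')\le2\theta_K$. The angle between $X'$ and $\operatorname{sign}U_K(X)$ is $\arccos\gamma(X)$. The triangle inequality gives the bound.

For sharpness, take $\vartheta\in(\theta_K,\pi/2)$. Let $|x|=\sin\theta_K/\sin\vartheta$ with probability $\sin^2\vartheta$, and let $|x|=\cos\theta_K/\cos\vartheta$ otherwise. Then $\mathbb Ex^2=1$ and $\mathbb E|x|=\cos(\vartheta-\theta_K)$. Reversing the first class is admissible in Theorem 2(iii) and gives alignment $\cos(\vartheta+\theta_K)$. For $\vartheta$ just above $\pi/2-\theta_K$, this is negative and the density is arbitrarily close to $\sin2\theta_K$.

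For (ii), the constant function $\phi=\sin^2\theta_K$ gives $a_K^{\rm in}(\mu)\le\cos(2\theta_K)\,\mathbb E|x|<0$. ∎

### B.3 Projective-plane matrices

> **Lemma 9 (Explicit reversal).** Let $q$ be prime and $n=q^2+q+1$. Let $N$ be the incidence matrix of the projective plane over $\mathbb F_q$, and put $X=N+tJ$ with $t>0$. Suppose that $K$ is finite and
> $$R^2:=(q+1)(1+t)^2+q^2t^2<\Gamma^2.$$
> Under either scaling, $U_K(X)$ has no zero entries and has sign matrix $2N-J$. Consequently,
> $$\mathcal A_K(X)=\frac{(q+1)(1+t)-q^2t}{R\sqrt n}.$$

*Proof.* All row and column sums of $N$ equal $q+1$, and $NN^\top=qI+J$. Thus $N_0=N-(q+1)J/n$ annihilates the constant vector on both sides, and its nonzero singular values equal $\sqrt q$. It follows that

$$U_K(X)=p_K\Big(\frac{q+1+tn}{\alpha}\Big)\frac Jn+\frac{h(\sqrt q/\alpha)}{\alpha}\,N_0.$$

Entries on the support of $N$ are positive. Since $p_K\le1$, the other entries are negative whenever $(q+1)\,h(\sqrt q/\alpha)>\alpha$. This holds because (4) and $\alpha^2\le\|X\|_{\rm F}^2=nR^2$ give

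$$\alpha^2h(\sqrt q/\alpha)^{-2}\le q+\alpha^2/\Gamma^2<q+n=(q+1)^2.$$

Summing along a row gives the alignment. ∎

For $q=31$ and $t=1$, we have $R=33<(3/2)^9$. This is the example in Section 5.

### B.4 Proof of Theorem 4

*Ascent at every depth.* Let $Y_\delta=\begin{pmatrix}1&1\\1&\delta\end{pmatrix}$. The $(2,2)$ entry of $Y_0$ is a sum of two nonzero contributions that cancel, one from each eigenvalue. The negative eigenvalue has the smaller modulus, so it has the larger gain in (3). Hence $U_K(Y_0)_{22}<0$, and the same holds for some $\delta>0$.

Let $V\in\mathbb R^{(n+1)\times2}$ have orthonormal columns $e_1$ and $(0,1,\dots,1)^\top/\sqrt n$. For $X=VY_\delta V^\top$, we have $U_K(X)=VU_K(Y_\delta)V^\top$. Therefore

$$\langle X,\operatorname{sign}U_K(X)\rangle=-\delta n+O(\sqrt n),$$

which is negative for large $n$.

We may also arrange that the output has no zero entries. Each entry of $U_K(Y)$ is real analytic on the connected set of nonzero $2\times2$ matrices, and it is nonzero at $Y=J$. An arbitrarily small perturbation of $Y_\delta$ therefore removes all zeros and preserves the two strict inequalities.

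*Upper bound on the infimum.* Apply Lemma 9 with $t=1/2$ and the largest prime $q\le2\Gamma-5$. Then $4R^2=q^2+9q+9<4\Gamma^2$. The prime number theorem gives $q=(2-o(1))\Gamma$, so

$$\mathcal A_K(X)=-\frac{q^2-3q-3}{\sqrt{(q^2+q+1)(q^2+9q+9)}}=-1+\frac8q+O(q^{-2})=-1+\frac{4+o(1)}{\Gamma}.$$

*Lower bound on the infimum.* Assume that $\Gamma>9$ and $\|X\|_{\rm F}=1$. Put

$$U=U_K(X),\qquad D=\operatorname{sign}(U)/\sqrt d,\qquad e=\|X+D\|_{\rm F},\qquad v=\|U\|_{\rm F}.$$

Then $1+\mathcal A_K(X)=e^2/2$. Every entry of $DD^\top D$ has modulus at most $d^{-1/2}$, so

$$\langle U,D\rangle=\|U\|_1/\sqrt d\ge-\langle U,DD^\top D\rangle.$$

Replace the three factors $D$ by $-X$, one at a time. Since $\|ABC\|_*\le\|A\|_{\rm F}\|B\|_{\rm F}\|C\|_{\rm F}$, this gives $\|DD^\top D+XX^\top X\|_*\le3e$. Also $\|U\|_{\rm op}\le1$, and hence

$$\langle U,D\rangle\ge\langle U,XX^\top X\rangle-3e.$$

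Add $\langle U,X\rangle$ and use $\langle U,X+D\rangle\le ve$. In terms of the singular values of $X$, the result is

$$(v+3)e\ge\sum_i\sigma_i^2(1+\sigma_i^2)\,h(\sigma_i).\tag{10}$$

We claim that $h=h(\sigma)$ satisfies

$$(1+\sigma^2)h\ge(1-9/\Gamma)(2+h^2/\Gamma).\tag{11}$$

By (4) and $h\le\Gamma$, the left side is at least $h+1/h-1/\Gamma$. If $h\le4$, this is at least $2-1/\Gamma\ge(1-9/\Gamma)(2+16/\Gamma)$. If $4\le h\le\Gamma$, it is at least $h$, and convexity gives $2/h+h/\Gamma\le1+2/\Gamma$ on that interval. Both cases imply (11).

Insert (11) into (10), using $\sum_i\sigma_i^2=1$ and $\sum_i\sigma_i^2h(\sigma_i)^2=v^2$. With $w=v+3$, we obtain

$$e\ge\Big(1-\frac9\Gamma\Big)\Big(\frac2w+\frac w\Gamma-\frac6\Gamma\Big)\ge\Big(1-\frac9\Gamma\Big)\Big(\sqrt{\frac8\Gamma}-\frac6\Gamma\Big).$$

Thus $1+\mathcal A_K(X)\ge4/\Gamma-O(\Gamma^{-3/2})$, uniformly over $X$ and its size. ∎

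## C Divergence on quadratics

### C.1 From an ascent direction to a divergent run

Suppose that $\mathcal A_K(X)<0$ and that $U_K(X)$ has no zero entries. Put $S=\operatorname{sign}U_K(X)$ and $\omega=\angle(X,-S)<\pi/2$.

In a plane containing $X$ and $S$, choose an orthonormal basis $E_1,E_2$ in which $-S$ has polar angle $\pi/4-\omega/2$ and $X$ has polar angle $\pi/4+\omega/2$. Define

$$f(W)=\tfrac12\|W\|_{\rm F}^2+\tfrac12(\chi'-1)\langle E_2,W\rangle^2,\qquad \chi'=\tan^2\Big(\frac\pi4+\frac\omega2\Big)=\frac{1+\sin\omega}{1-\sin\omega}.\tag{12}$$

Its Hessian $H$ has condition number $\chi'$ and maps $-S$ to a positive multiple of $X$. Rescale $X$ so that $H(-S)=X$.

Choose $r>0$ such that every $X'$ with $\|X'-X\|_{\rm F}\le r$ satisfies $\operatorname{sign}U_K(X')=S$ and $\langle X',S\rangle<0$. The positive multiples of this ball form a convex cone $\mathcal C$, on which both properties still hold. Set $\delta=r/(1+\chi')$ and $Z=W_0+\tau_0S$.

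Suppose that all votes before step $t$ equal $S$. Then, for every $s\le t$,

$$W_s=-\tau_sS+Z,\qquad \nabla f(W_s)=\tau_sX+HZ.$$

Under the hypotheses of Theorem 5(i), both $\nabla f(W_s)$ and every $G_s^{(p)}$ lie within $r\tau_s$ of $\tau_sX$. They therefore lie in $\mathcal C$. Each momentum is a nonzero nonnegative combination of these gradients, so it also lies in $\mathcal C$. Every worker then sends $S$ at step $t$, which completes the induction.

Convexity gives

$$f(W_{t+1})\ge f(W_t)-\eta_t\langle\nabla f(W_t),S\rangle>f(W_t).$$

If $\tau_t\to\infty$, then $\|W_t\|_{\rm F}\to\infty$ and $f(W_t)\to\infty$.

### C.2 Proof of Theorem 5

*Part (i).* The proof of Theorem 2(i) uses limit laws with $\Pr(u=0)=0$ and with alignment arbitrarily close to $-\sin\theta_K$. Under spectral scaling, $U_K$ is a homeomorphism of the spectral unit sphere, because $p_K$ is an increasing homeomorphism of $[0,1]$. We can therefore perturb the approximating matrices so that their outputs have no zero entries and their entry laws have the same limit.

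By (9), Appendix C.1 applies with $\omega$ arbitrarily close to $\pi/2-\theta_K$. The condition number in (12) then approaches

$$\frac{1+\cos\theta_K}{1-\cos\theta_K}=\chi_K.$$

*Part (ii).* Apply Appendix C.1 to the examples of Appendix B.4. The first example covers every $K\ge1$. The projective-plane examples have $\omega=(\sqrt8+o(1))\Gamma^{-1/2}$, so (12) gives $\chi'=1+(4\sqrt2+o(1))\Gamma^{-1/2}$.

*Part (iii).* Suppose that $\|W_t\|_{\rm F}\to\infty$ and $W_t/\|W_t\|_{\rm F}\to V$. Bounded steps give $\|W_{t-j}-W_t\|_{\rm F}=O(j)$ and $\|W_t\|_{\rm F}=O(t+1)$. Expanding the momentum recursion and using the bounded gradient errors yields

$$M_{t+1}^{(p)}=HW_t+O(1).$$

By continuity and scale invariance, every worker's solver output converges to $U=U_K(HV)$. The vote eventually agrees with $\operatorname{sign}U$ on all nonzero entries of $U$. From then on,

$$\langle U,W_{t+1}\rangle=\langle U,W_t\rangle-\eta_t\|U\|_1,$$

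and dividing by $\|W_t\|_{\rm F}$ shows that $\langle U,V\rangle\le0$.

If $H$ has condition number $\chi<\chi_K$, however, Lemma 6 and (5) give

$$\angle(U,V)\le\theta_K+\arcsin\frac{\chi-1}{\chi+1}<\theta_K+\arcsin(\cos\theta_K)=\frac\pi2.$$

This contradicts $\langle U,V\rangle\le0$. ∎
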